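# A Power Gain for Two-Input Neuro Fuzzy Networks with an Optimally Chosen Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuro fuzzy network (NFN) contains the ridge nodes of a neural network (NN) and the product nodes of a fuzzy network (FN). We ask how much precision this mixture can gain. We consider two inputs, unrestricted weights and the $L^2$ error on the spectral Barron class of smoothness $s>0$.

With $q$ nodes and the best continuous activation, both pure types have worst-case error of exact order $q^{-s-1/2}$. This remains true if the better type is selected for each target. With one specially constructed smooth sigmoid, NFNs achieve $q^{-s-1/2-\gamma(s)}$, where $\gamma(s)>0$ and $\gamma(s)\to1/2$ as $s\to\infty$. No continuous activation gives them a better order than $q^{-s-1}$, so the gain in the exponent is asymptotically optimal. The construction rests on a matrix decomposition: for fixed $\eta>0$ and large $L$, every $L\times L$ matrix with at most $L^{2-\eta}$ nonzero entries is the sum of a matrix of rank at most $L^{1-\theta}$ and a matrix supported on at most $L^{1-\theta}$ diagonals, where $\theta=\theta(\eta)>0$.

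**Keywords:** neural networks, fuzzy logic systems, ridge functions, low rank approximation, induced matchings

## 1 Introduction

A modeler who has two universal approximators at hand can use either of them or combine them. Universality gives no guidance here, since every choice eventually reaches any desired precision. What distinguishes the choices is the size of the model they need.

Wegmann (2000), following a suggestion he attributes to Stinchcombe (1995), proposed placing neural and fuzzy nodes in one hidden layer. He supported the proposal with an option pricing experiment and a comparison of metric entropies. That comparison concerns the sizes of the network classes. It leaves open whether the mixture reduces the approximation error on a standard class of targets, and by how much.

The individual network types are well studied. On the class introduced by Barron (1993), Siegel and Xu (2022) obtain the rate $q^{-1/2-s/2}$ for cosine networks with two inputs. To judge an architecture independently of its activation, one allows arbitrary univariate functions in the nodes. For neural nodes this leads to ridge approximation, whose sharp Sobolev rates are due to Maiorov (1999); see also Geuchen et al. (2024). Maiorov and Pinkus (1999) showed that a single sigmoid attains these rates. For fuzzy nodes it leads to the low rank approximation of Schmidt (1907).

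To our knowledge, the mixture was not known to have a better order than both pure types on a standard smoothness class. We prove that it does on the Barron class in two variables. When the activation is chosen optimally and the weights are unrestricted, the worst-case errors are:

| Network | Lower bound | Upper bound |
|---|---|---|
| NN, FN, or the better of the two for each target | $q^{-s-1/2}$ | $q^{-s-1/2}$ |
| NFN | $q^{-s-1}$ | $q^{-s-1/2-\gamma(s)}$ |

Here $\gamma(s)>0$ for every $s>0$, and $\gamma(s)\to1/2$. The gain comes from cancellation. Each product node reproduces many Fourier modes of the target, but also creates unwanted modes. We arrange for all unwanted modes to lie near a small number of lines through the origin, where ridge nodes remove them.

Several combinatorial ideas enter the construction.

- Merging entries whose cross terms can be cancelled is the clique cover method of Pudlák, Rödl and Sgall (1997), also used by Birk and Kol (1998) and Brody and Sanchez (2015). In the first and last of these works it saves a factor of about $\log L/\log\log L$.
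- Lemma 9 adapts the induced matchings of Alon, Moitra and Sudakov (2012), which build on Fox and Loh (2012).
- The use of spheres goes back to Behrend (1946), and its random torus version to Green and Wolf (2010).

Our problem requires the cross terms to lie on few *diagonals*, for an *arbitrary* pattern of $L^{2-\eta}$ entries. Theorem 8 achieves this with a power saving.

Section 2 introduces the networks and the target class, and Section 3 determines the precision of the pure types. Section 4 proves the matrix decomposition. Section 5 derives the upper and lower bounds for NFNs. Section 6 applies the construction to an explicit function, and Section 7 concludes.

## 2 Neural, Fuzzy and Neuro Fuzzy Networks

### 2.1 The Network Classes

Let $Q=[-1,1]^2$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of $L^2(Q)$, and $|\cdot|$ is the Euclidean norm. We write $[L]=\{1,\dots,L\}$. The positive constants $c,C$ may change from line to line, and may depend on $s$ in statements about a fixed class $B^s$.

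**Definition 1** *For continuous $\Psi:\mathbb R\to\mathbb R$, an NFN with $l$ neural and $m$ fuzzy nodes is a function*
$$\beta_0+\sum_{j=1}^{l}\beta_j\Psi(w_j\cdot x+w_{j0})+\sum_{i=1}^{m}\beta_i'\prod_{k=1}^{2}\Psi(w_{ik1}x_k+w_{ik0})$$
*with arbitrary real weights. It is an NN if $m=0$ and an FN if $l=0$. We denote by $E_q^{NN}(f;\Psi)$, $E_q^{FN}(f;\Psi)$ and $E_q^{NFN}(f;\Psi)$ the distances from $f$ to the respective networks with $l+m\le q$.*

This is equation (4.9) of Wegmann (2000) with two inputs. A node has four or five parameters, so counting parameters instead of nodes changes none of our rates.

Let $\Sigma_{l,m}$ be the set of functions
$$\sum_{j=1}^l g_j(w_j\cdot x)+\sum_{i=1}^m u_i(x_1)v_i(x_2)$$
with arbitrary continuous real $g_j,u_i,v_i$. For every $\Psi$, an NFN belongs to $\Sigma_{l,m+1}$, and an NN with $l\ge1$ belongs to $\Sigma_{l,0}$. The converse passage uses the idea of Maiorov and Pinkus (1999).

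**Lemma 2** *There is a strictly increasing $C^\infty$ function $\Psi_*$, with limits $0$ and $1$, such that every element of $\Sigma_{l,m}$ is a uniform limit on $Q$ of networks with activation $\Psi_*$, $3l$ neural nodes and $9m$ fuzzy nodes.*

**Proof.** Enumerate as $p_1,p_2,\dots$ the polynomials with rational coefficients and positive derivative on $[0,1]$. Put
$$\Psi_*(t+2n)=1-2^{-n}+\varepsilon_np_n(t),\qquad 0\le t\le1.$$
Take $\varepsilon_n>0$ so small that the ranges of these pieces lie in $(0,1)$, are disjoint and increase to $1$. Complete the pieces to a smooth strictly increasing sigmoid.

Every rational polynomial is a difference of two of the $p_n$, and every constant is a multiple of $\Psi_*(0)$. By the Weierstrass theorem, a continuous function on a compact interval is therefore a uniform limit of linear combinations of three functions $\Psi_*(at+b)$. Apply this to each $g_j,u_i,v_i$ and expand the products. ■

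**Lemma 3** *Let $y,z$ be linear forms in $x$, and let $g_0,\dots,g_{J-1}:\mathbb R\to\mathbb R$ be continuous. Then $\sum_{j<J}z^jg_j(y)$ is a uniform limit on $Q$ of elements of $\Sigma_{J,0}$.*

**Proof.** Choose $G_j$ with $G_j^{(j)}=g_j$. As $h\to0$,
$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji G_j(y+ihz)\longrightarrow z^jg_j(y)$$
uniformly on $Q$. The sum over $j$ involves only the $J$ linear forms $y,\,y+hz,\dots,y+(J-1)hz$. ■

### 2.2 The Barron Class

**Definition 4** *For $s>0$, the class $B^s$ consists of the real functions on $Q$ of the form $f(x)=\int e^{i\xi\cdot x}d\mu(\xi)$, where $\mu$ is a complex measure on $\mathbb R^2$ with $\int(1+|\xi|)^s\,d|\mu|\le1$.*

We collect three standard facts. The first, as in Siegel and Xu (2022), is that the frequencies can be moved to a lattice. Let $\chi$ be smooth, equal to $1$ on $Q$ and supported in $(-\pi,\pi)^2$. The Fourier coefficients of $\chi f$ are
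$$c_n=(2\pi)^{-2}\int\hat\chi(n-\xi)\,d\mu(\xi). \tag{2.1}$$
Since $\hat\chi$ decreases rapidly and $1+|n|\le(1+|n-\xi|)(1+|\xi|)$, we obtain
$$f(x)=\sum_{n\in\mathbb Z^2}c_ne^{in\cdot x}\ \text{ on }Q,\qquad \sum_n(1+|n|)^s|c_n|\le C. \tag{2.2}$$

Second, suppose that the coefficients of such a series have absolute sum $\sigma$. All but the $M$ largest have modulus at most $\sigma/M$. By Parseval's identity on $(-\pi,\pi)^2$, keeping the $M$ largest terms causes an error of at most
$$2\pi\sigma M^{-1/2}. \tag{2.3}$$
The real part of each retained term belongs to both $\Sigma_{1,0}$ and $\Sigma_{0,2}$.

Third, let $f_q$ be the part of (2.2) with $|n|\le q/10$. Its Taylor polynomial of degree $q-1$ has uniform error at most $C(\sqrt2q/10)^q/q!\le C2^{-q}$. This polynomial has the form $\sum_{j<q}x_2^jg_j(x_1)$. Using Lemma 3 for the first inequality, we get
$$\operatorname{dist}(f_q,\Sigma_{q,0})\le C2^{-q},\qquad \operatorname{dist}(f_q,\Sigma_{0,q})\le C2^{-q}. \tag{2.4}$$

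## 3 The Precision of Pure Networks

One function is difficult for both pure types, namely the circular wave
$$b_\rho(x)=J_0(\rho|x|)=\frac1{2\pi}\int_0^{2\pi}e^{i\rho(x_1\cos t+x_2\sin t)}\,dt,\qquad\rho\ge1. \tag{3.1}$$
We have $(1+\rho)^{-s}b_\rho\in B^s$. The expansion $J_0(t)=\sqrt{2/(\pi t)}\cos(t-\pi/4)+O(t^{-3/2})$ gives
$$c\rho^{-1/2}\le\|b_\rho\|\le C\rho^{-1/2}.$$

### 3.1 Neural Networks

Oskolkov (1997) showed that ridge functions approximate radial functions essentially no better than polynomials do. We include a direct proof of the case we need.

**Lemma 5** *If $q\ge1$ and $\rho\ge4\pi q$, then $\operatorname{dist}(b_\rho,\Sigma_{q,0})\ge c\rho^{-1/2}$.*

**Proof.** Fix directions $w_1,\dots,w_q$, which we may assume nonzero, and put $n=2q$. Give the real homogeneous polynomials of degree $n$ the inner product of the normalized measure on the unit circle. By rotation invariance, the squares of an orthonormal basis sum to $n+1$ on the circle.

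The polynomials vanishing at all $w_j$ form a subspace of dimension at least $n+1-q$. Let $(p_i)$ be an orthonormal basis of this subspace and put $P=(n+1)^{-1}\sum p_i^2$. On the circle, $0\le P\le1$ and the mean of $P$ is at least $1/2$.

Fix an even $\kappa\ge0$ with $\kappa(0)=1$ that is the Fourier transform of a smooth function supported in $[-1/2,1/2]$. Define
$$F(t)=\sin^{2n}\!\Big(\frac{\pi t}{2\rho}\Big)\big(\kappa(t-\rho)+\kappa(t+\rho)\big),\qquad \Phi(\xi)=\frac{F(|\xi|)}{|\xi|^{2n}}P(\xi).$$
Then $F(\rho)\ge1$ and $\int_{\mathbb R^2}|\Phi|^2\le C\rho$.

The function $F(t)/t^{2n}$ is even and entire. It is $O(e^{|\operatorname{Im}t|})$ because $\pi n/\rho\le1/2$. Hence $\Phi$ is entire on $\mathbb C^2$. Since $|\operatorname{Im}\sqrt{\zeta_1^2+\zeta_2^2}|\le|\operatorname{Im}\zeta|$, it is bounded by a polynomial in $|\zeta|$ times $e^{|\operatorname{Im}\zeta|}$. The Paley–Wiener and Plancherel theorems give $\Phi(\xi)=\int\psi(x)e^{i\xi\cdot x}dx$, with $\psi$ supported in the unit disc and $\|\psi\|\le C\sqrt\rho$.

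As $\Phi$ vanishes on each line $\mathbb Rw_j$, the function $\psi$ annihilates all exponentials $e^{itw_j\cdot x}$. It therefore annihilates all continuous ridge functions in these directions. On the other hand, $\int\psi b_\rho\ge1/2$ by (3.1). The Cauchy–Schwarz inequality gives the result. ■

### 3.2 Fuzzy Networks

**Lemma 6** *There is $c>0$ such that $\operatorname{dist}(b_\rho,\Sigma_{0,q})\ge\|b_\rho\|/4$ whenever $q\le c\rho$.*

**Proof.** Let $0<\tau\le1/2$. Write $b_\rho=b'+b''$, where $b'$ is the part of (3.1) on which both $|\cos t|$ and $|\sin t|$ are at least $\tau$.

On an arc where $|\sin t|<\tau$, substitute $\omega=\rho\sin t$. For fixed $x_1$, this arc contributes the Fourier transform in $x_2$ of a function bounded by $C/\rho$ on an interval of length $2\rho\tau$. The arcs where $|\cos t|<\tau$ are symmetric. Plancherel's theorem gives $\|b''\|^2\le C\tau/\rho$. Fix an absolute $\tau$ such that $\|b''\|\le\|b_\rho\|/4$.

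For unit vectors $u,v\in L^2[-1,1]$, the Cauchy–Schwarz inequality, substitution and Plancherel's theorem give
$$\Big|\int_Qb'(x)u(x_1)v(x_2)\,dx\Big|\le\frac1{2\pi}\int_{|\cos t|,|\sin t|\ge\tau}|\hat u(\rho\cos t)\hat v(\rho\sin t)|\,dt\le\frac C{\rho\tau}.$$
So every singular value of the kernel $b'$ is at most $C/(\rho\tau)$. By the theorem of Schmidt (1907), the squared distance to kernels of rank $q$ equals $\|b'\|^2$ minus the $q$ largest squared singular values. This is at least
$$\tfrac9{16}\|b_\rho\|^2-Cq(\rho\tau)^{-2}\ge\tfrac14\|b_\rho\|^2$$
if $q/\rho$ is small enough. Take square roots and subtract $\|b''\|$. ■

### 3.3 The Common Rate

**Theorem 7** *Let $s>0$ and $q\ge1$.*

- *α) There is $f\in B^s$ such that, for every continuous $\Psi$,*
$$\min\{E_q^{NN}(f;\Psi),\,E_q^{FN}(f;\Psi)\}\ge cq^{-s-1/2}.$$
- *β) For every $f\in B^s$, both $E_q^{NN}(f;\Psi_*)$ and $E_q^{FN}(f;\Psi_*)$ are at most $Cq^{-s-1/2}$.*

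**Proof.** α) Take $f=(1+\rho)^{-s}b_\rho$, where $\rho$ is a large constant multiple of $q+1$, and use Lemmas 5 and 6.

β) Approximate $f_q$ by (2.4). The remaining coefficients have absolute sum at most $Cq^{-s}$, so (2.3) with $M=q$ gives the stated error. By Lemma 2 this takes $O(q)$ nodes of either type. Rescaling $q$ completes the proof. ■

## 4 Integrating Low Rank Matrices and Diagonals

### 4.1 Motivation of the Construction

Arrange the Fourier coefficients of a function in a matrix. A product $u(x_1)v(x_2)$ corresponds to a matrix of rank one. A ridge function has its frequencies on a line $n_1/n_2=\text{const}$, and logarithmic indices turn this line into a diagonal.

By the *diagonal* $d$ we mean the set of positions $(a,b)$ with $a-b=d$. We write $\|X\|_1$ for the sum of the moduli of the entries of $X$.

**Theorem 8** *There is an absolute constant $C$ with the following property. For every $0<\eta\le1$ there are $L_0$ and $\theta=\theta(\eta)\in(0,1/2)$, with*
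$$\theta\ge\exp\big(-C\eta^{-1}\log(2/\eta)\big),$$
*such that for $L\ge L_0$ every complex $L\times L$ matrix $X$ with at most $L^{2-\eta}$ nonzero entries has a decomposition $X=X'+X''$ in which*

- *$X'$ has rank at most $L^{1-\theta}$;*
- *$X''$ is supported on at most $L^{1-\theta}$ diagonals, and $\|X''\|_1\le(L+1)\|X\|_1$.*

We will choose a small set $S$ of diagonals and group the entries. Within a group, any two distinct positions $(a,b)$ and $(a',b')$ will satisfy $a-b'\in S$. Outside $S$, the whole group then agrees with a single matrix of rank one.

### 4.2 A Random Set of Diagonals

Fix the parameters
$$\nu=\lceil10/\eta\rceil,\qquad T=2000\nu^2,\qquad H=T^2,\qquad\delta=T^{-\nu}.$$
For now assume that $L=G^{\nu+1}$, where $G=T^k$ and $k$ is a large integer. Thus
$$\delta^k=G/L,\qquad H^k=G^2,\qquad L^{2-\eta}\le L^2/G^{10}. \tag{4.1}$$

Let $\langle t\rangle\in[-1/2,1/2)$ be the residue of $t$ modulo $1$, taken coordinatewise for vectors. Note that $|\langle Y\rangle|\le|Y|$. We also use that a ball of radius $R\sqrt k$ in $\mathbb R^k$ has volume at most $(5R)^k$.

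Choose $\lambda$ uniformly in $[0,1)^k$ and put
$$S_\lambda=\Big\{d\in\mathbb Z:\ |d|<L,\ \ \big||\langle d\lambda\rangle|^2-k/12\big|>\delta^2k\Big\}.$$
For $d\ne0$ the vector $\langle d\lambda\rangle$ is uniform. Hoeffding's inequality gives
$$\mathbb E|S_\lambda|\le1+4Le^{-32\delta^4k}. \tag{4.2}$$

A point $p=(a,b)\in[L]^2$ is *typical* if $a-b\notin S_\lambda$. Two distinct typical points $(a,b)$ and $(a',b')$ *clash* if $a-b'\notin S_\lambda$ or $a'-b\notin S_\lambda$. To $p$ we attach the vectors
$$D=\langle(a-b)\lambda\rangle,\qquad B=\langle b\lambda\rangle,\qquad A=B+D.$$
Primes denote the vectors of $p'=(a',b')$, and $\Delta=D-D'$. Modulo $\mathbb Z^k$ we have $A\equiv a\lambda$ and $A-B'\equiv(a-b')\lambda$.

**Lemma 9** *For large $k$ and every $\lambda$, the typical points can be colored with at most $(3/\delta)^k$ colors so that clashing points of equal color satisfy*
$$|\langle(a-a')\lambda\rangle|\le6\delta\sqrt k\quad\text{and}\quad|\langle(b-b')\lambda\rangle|\le6\delta\sqrt k. \tag{4.3}$$

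**Proof.** Write $(A+B)/2=z+e$ with $z\in\delta\mathbb Z^k$ and $e\in[0,\delta)^k$. Color the point by $z$ and by $\lfloor D\cdot e/(\delta^2k)\rfloor$. There are at most $(2/\delta)^k(2+1/\delta)\le(3/\delta)^k$ colors.

For points of equal color, $A-B'=(D+D')/2+e-e'$. Expanding the square gives
$$\begin{aligned}|A-B'|^2&=\frac{|D|^2+|D'|^2}2-\frac{|\Delta|^2}4+2(D\cdot e-D'\cdot e')-\Delta\cdot(e+e')+|e-e'|^2\\&\le\frac k{12}+4\delta^2k-\frac{|\Delta|^2}4+2\delta\sqrt k\,|\Delta|.\end{aligned}$$
If the points clash, we may assume by symmetry that $a-b'\notin S_\lambda$. The left side is then at least $k/12-\delta^2k$. It follows that $|\Delta|^2\le20\delta^2k+8\delta\sqrt k|\Delta|$, so $|\Delta|\le10\delta\sqrt k$.

Finally, $A-A'=e-e'+\Delta/2$ and $B-B'=e-e'-\Delta/2$. Both have norm at most $6\delta\sqrt k$. ■

The probability of (4.3) depends on the line through the two points. If its direction is $(u,v)$ with coprime integers $u,v$, we call $\max(|u|,|v|)$ its *height*.

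**Lemma 10** *For distinct points on a line of height $h$, the event (4.3) has probability at most*
$$(30\delta)^k\min\{1,(30\delta+3/h)^k\}.$$

**Proof.** A nonzero integer multiple of $\lambda$ is uniform modulo $\mathbb Z^k$. We may therefore assume $(a-a',b-b')=(u,v)$, and by symmetry $|u|=h$. The first condition in (4.3) has probability at most $(30\delta)^k$.

Given $u\lambda$ modulo $\mathbb Z^k$, the vector $\lambda$ is uniform on a coset of $(h^{-1}\mathbb Z/\mathbb Z)^k$. Since $v$ is coprime to $h$, the vector $v\lambda$ is also uniform on such a coset. Center a cube of side $1/h$ at each value of $\langle v\lambda\rangle$ satisfying the second condition. These cubes have disjoint interiors and lie in a ball of radius $(6\delta+1/(2h))\sqrt k$. The volume of this ball bounds the conditional probability. ■

This estimate is too weak when many entries lie on a line of small height. For such entries we use a second coloring, which has far fewer colors.

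**Lemma 11** *Consider a line of height at most $H$ that is not a row, a column or a diagonal. For every $\lambda$, its typical points can be colored with at most $G^5$ colors so that clashing points of equal color satisfy $|\Delta|\le5H\delta\sqrt k$.*

**Proof.** Let $(u,v)$ be the direction, so $uv(u-v)\ne0$. Along the line, $vA-uB$ is constant modulo $\mathbb Z^k$. Its coordinates have modulus at most $3H/2$, so it takes at most $(4H)^k$ values. This vector is the first part of the color.

Put $t_j=(\delta^2/H)(1+1/H)^j$ for $j\ge0$. Partition the numbers $x\in[-1/2,1/2)$ according to whether $x\ge0$, and according to which of $[0,t_0),[t_0,t_1),\dots$ contains $1/2-|x|$. The number of cells is at most
$$4+4H\log(H/\delta^2)=4+8(\nu+1)T^2\log T\le T^3/4.$$
The second part of the color records the cell of each coordinate of $D$. In total there are at most $(4H\cdot T^3/4)^k=G^5$ colors.

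For points of equal color, $v(A-A')=u(B-B')$. With $\tau=v/(u-v)$, this gives $B-B'=\tau\Delta$. The vector $Y=A-B'=D+\tau\Delta$ therefore satisfies
$$|Y|^2=(1+\tau)|D|^2-\tau|D'|^2+\tau(1+\tau)|\Delta|^2. \tag{4.4}$$
Here $|\tau|\le H$, $|1+\tau|\le H$, and $|\tau(1+\tau)|=|uv|/(u-v)^2\ge1/(4H)$.

We next compare $Y$ with $\langle Y\rangle$. Let $x,x'$ be corresponding coordinates of $D,D'$, and let $y=x+\tau(x-x')$.

- If their cell is given by $[t_j,t_{j+1})$, then $|\tau(x-x')|<t_j\le1/2-|x|$. Hence $\langle y\rangle=y$.
- If their cell is given by $[0,t_0)$, then $|y|\le1/2+\delta^2$. Hence $0\le y^2-\langle y\rangle^2\le2\delta^2$.

Thus $|Y|^2$ and $|\langle Y\rangle|^2$ differ by at most $2\delta^2k$.

If the points clash, we may again assume $a-b'\notin S_\lambda$, which gives $\big||Y|^2-k/12\big|\le3\delta^2k$. Both points are typical, so (4.4) yields
$$|\Delta|^2\le4H(3+2H)\delta^2k\le25H^2\delta^2k.\qquad■$$

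### 4.3 The Decomposition

**Proof of Theorem 8.** Adding zero rows and columns increases $L$ by a factor of at most $T^{\nu+1}$ and brings it to the form used in Section 4.2. By (4.1), the support of $X$ has at most $L^2/G^{10}$ points.

*Step 1: Removing strings.* A *string* is a set of $L/G^4$ points on one line of height at most $H$. Remove disjoint strings from the support for as long as possible, and call the remainder $E_0$. There are at most $L/G^6$ strings. Every line of height at most $H$ contains fewer than $L/G^4$ points of $E_0$.

The entries of a string in a row or column form a matrix of rank one, and we put them into $X'$. The entries of a string on a diagonal go into $X''$. These strings are disregarded in Steps 2 and 3.

*Step 2: One round.* Draw $\lambda$. Color the typical points of $E_0$ by Lemma 9 and those of each remaining string by Lemma 11, using disjoint sets of colors. The total number of colors is at most
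$$(3/\delta)^k+(L/G^6)G^5=(3^k+1)L/G.$$
A point *fails* if it is typical and clashes with another point of its color. We claim that, for large $k$, each point fails with probability at most $1/2$.

First let $p$ belong to a string. For any other point $p'$ of the string, $\Delta\equiv d\lambda$ with $d=(a-b)-(a'-b')\ne0$. By Lemma 11, the failure probability is at most
$$(L/G^4)(25H\delta)^k=25^k/G.$$

Now let $p\in E_0$. By Lemma 9, it suffices to sum the bound of Lemma 10 over $p'\in E_0\setminus\{p\}$. We split the sum according to the height $h$ of the line through $p$ and $p'$. The table gives upper bounds in each range.

| Height | Number of points $p'$ | Probability for each |
|---|---|---|
| $h\le H$ | $(2H+1)^2L/G^4$ | $30^kG/L$ |
| $H<h\le1/\delta$ | $(2/\delta+1)^2L$ | $990^k/(LG)$ |
| $h>1/\delta$ | $L^2/G^{10}$ | $990^kG^2/L^2$ |

The numbers $H$ and $\delta$ are fixed, while $G\ge2000^k$. All these contributions tend to zero as $k\to\infty$, which proves the claim.

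*Step 3: Repetition.* Perform $R=\lceil3\log_2L\rceil$ independent rounds on the same $E_0$ and the same strings. Let $S$ be the union of their sets $S_\lambda$. The probability that some point fails in every round is at most $1/L$. By (4.2) and Markov's inequality, there is an outcome in which no point fails in every round and
$$|S|\le2R(1+4Le^{-32\delta^4k}).$$

The points with $a-b\notin S$ are typical in every round. Group them by the first round in which they do not fail and by their color in that round. This gives at most $R(3^k+1)L/G$ groups. Distinct points $(a,b),(a',b')$ of a group satisfy $a-b'\in S$. In particular they have different rows and different columns, since neither point lies on a diagonal in $S$.

*Step 4: The matrices.* Let $\mathbf e_a$ denote the standard basis vectors. For each group $M$, add to $X'$ the rank-one matrix
$$\Big(\sum_{(a,b)\in M}X_{ab}\mathbf e_a\Big)\Big(\sum_{(a,b)\in M}\mathbf e_b\Big)^{\!\top}.$$
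It agrees with $X$ on $M$, and its other nonzero entries lie on diagonals in $S$. Hence $X''=X-X'$ is supported on $S$ and the diagonals of Step 1.

The construction uses only rows and columns of the original matrix, and a group contains at most one point in each such row. This gives $\|X'\|_1\le L\|X\|_1$ with the original value of $L$, and hence the bound on $\|X''\|_1$.

Finally put $\theta=\delta^4/((\nu+1)\log T)$. This satisfies the stated lower bound, and $e^{-32\delta^4k}=L^{-32\theta}$. Since $3/T\le e^{-32\delta^4}$, both the rank and the number of diagonals are $O(L^{1-32\theta}\log L)$. For large $L$ this is below $(L/T^{\nu+1})^{1-\theta}$, which accounts for the added rows and columns. ■

## 5 The Precision of Neuro Fuzzy Networks

### 5.1 The Upper Bound

We first translate Theorem 8 into a statement about functions.

**Proposition 12** *Let $0<\eta\le1$, $\theta=\theta(\eta)$ and $K>0$, and let $N$ be sufficiently large in terms of $\eta$ and $K$. Let $t(x)=\sum c_ne^{in\cdot x}$ have at most $N^{2-\eta}$ frequencies, all in $\mathbb Z^2\cap[-N,N]^2$. Then $\operatorname{Re}t$ can be approximated uniformly on $Q$, with error at most $N^{-K}\sum|c_n|$, by an element of $\Sigma_{l,l}$ with $l\le N^{1-\theta/2}$.*

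**Proof.** The terms with $n_1n_2=0$ form two ridge functions. We treat the four quadrants separately, and by reflection it suffices to consider $n_1,n_2\ge1$.

The map $a(j)=1+\lfloor2N\log j\rfloor$ is injective from $[N]$ to $[L]$, where $L=a(N)\ge N$. Place $c_n$ at position $(a(n_1),a(n_2))$ and apply Theorem 8. Restrict the decomposition to rows and columns in the image of $a$, and read both parts as arrays of Fourier coefficients.

The part $X'$ gives at most $L^{1-\theta}$ complex products $u(x_1)v(x_2)$. The real part of each is a sum of two real products.

The frequencies on a diagonal $d$ of $X''$ satisfy
$$|\log(n_1/n_2)-d/(2N)|\le1/(2N).$$
Let $w$ be the unit vector in the direction $(e^{d/(2N)},1)$, and let $w^\perp$ be a unit normal. The function $t\mapsto\arctan e^t$ has Lipschitz constant $1/2$. So the angle between $n$ and $w$ is at most $1/(4N)$, and $|n\cdot w^\perp|\le1/2$.

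With $y=w\cdot x$ and $z=w^\perp\cdot x$, we have on $Q$
$$\Big|e^{in\cdot x}-e^{i(n\cdot w)y}\sum_{j<J}\frac{(i(n\cdot w^\perp)z)^j}{j!}\Big|\le\frac1{J!}.$$
After this replacement, the real part of the whole diagonal has the form in Lemma 3. It is therefore a uniform limit of sums of $J$ ridge functions.

Take $J=\lceil\log N\rceil$. The total Taylor error is at most $(L+1)\sum|c_n|/J!$, and $(L+1)/J!$ decreases faster than every power of $N$. We have used at most $2+4JL^{1-\theta}$ ridge functions and $8L^{1-\theta}$ products. Both numbers are below $N^{1-\theta/2}$ for large $N$. ■

**Theorem 13** *For every $s>0$ there is $\gamma(s)>0$ such that*
$$E_q^{NFN}(f;\Psi_*)\le Cq^{-s-1/2-\gamma(s)}\qquad\text{for all }f\in B^s\text{ and }q\ge1.$$
*As $s\to\infty$, one can take $\gamma(s)=\frac12-O\big(\frac{\log\log s}{\log s}\big)$.*

**Proof.** Fix $0<\eta<1$ and let $\theta=\theta(\eta)$. We may assume that $q$ is large. Put $N=\lfloor q^{1+\theta/2}\rfloor$, so that $N^{1-\theta/2}\le q\le N$. Split (2.2) into three parts.

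1. The part with $|n|\le q/10$ is approximated by (2.4).
2. The coefficients with $q/10<|n|\le N$ have absolute sum at most $Cq^{-s}$. Keep the $\lfloor q^{2-\eta}\rfloor$ largest. By (2.3) the error is at most $Cq^{-s-1+\eta/2}$. Proposition 12 with $K=1$ approximates the real part of the retained sum from $\Sigma_{q,q}$, with a further error of at most $Cq^{-s-1}$.
3. The coefficients with $|n|>N$ have absolute sum at most $CN^{-s}$. Keep the $q$ largest. The error is at most $Cq^{-s-1/2-s\theta/2}$.

The resulting approximation lies in $\Sigma_{3q,q}$. Lemma 2 and a rescaling of $q$ prove the bound with
$$\gamma=\tfrac12\min\{1-\eta,\ s\,\theta(\eta)\}.$$
The choice $\eta=1/2$ gives $\gamma>0$ for every $s$. For large $s$, take $\eta=C_0\log\log s/\log s$ with a sufficiently large absolute constant $C_0$. Theorem 8 then gives $\theta(\eta)\ge1/s$, so $\gamma=(1-\eta)/2$. ■

### 5.2 The Lower Bound

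We now show that the gain in the exponent cannot exceed $1/2$. As in Maiorov (1999), we count sign patterns. We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995): $M$ real polynomials of degree at most $d$ in $p\le M$ variables take at most $(8edM/p)^p$ sign vectors in $\{-1,0,1\}^M$. To apply it, we need test functions on which both node types depend on few parameters.

**Theorem 14** *For every $s>0$ and $q\ge1$ there is $f\in B^s$ such that*
$$E_q^{NFN}(f;\Psi)\ge cq^{-s-1}\qquad\text{for every continuous }\Psi.$$

**Proof.** Let $N=\Lambda q$, where $\Lambda\ge8$ is an absolute integer chosen below. The functions
$$\phi_n(x)=\cos(\pi n_1x_1)\cos(\pi n_2x_2),\qquad n\in[N]^2,$$
are orthonormal on $Q$. It suffices to consider approximants $h\in\Sigma_{l,m}$ with $l+m\le2q$. By density, we may assume that their ridge profiles are smooth.

Put $\varphi(t)=(1+\cos\pi t)^N$. Its cosine coefficients of orders $1,\dots,N$ are nonzero. By the Vandermonde determinant, the derivatives $\varphi^{(2a)}$ with $a\in[N]$ span the functions $\cos\pi t,\dots,\cos N\pi t$. The coefficients $\int_Qh\phi_n$ are therefore fixed linear combinations of the moments
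$$m_{ab}(h)=\int_Qh(x)\varphi^{(2a)}(x_1)\varphi^{(2b)}(x_2)\,dx,\qquad a,b\in[N].$$

For a product, these moments have the form $U_aV_b$. For a ridge function $g(w\cdot x)$ we integrate by parts. No boundary terms occur, because $\varphi$ has zeros of order $2N$ at $\pm1$. We obtain
$$m_{ab}=w_1^{2a}w_2^{2b}\int_Qg^{(2a+2b)}(w\cdot x)\varphi(x_1)\varphi(x_2)\,dx.$$
In both cases the moments have the form $U_aV_bW_{a+b}$, with at most $4N$ parameters. Hence the vector $(\int_Qh\phi_n)_n$ lies in the image of one fixed cubic map from $\mathbb R^{8qN}$ to $\mathbb R^{N^2}$. It has at most $(3e\Lambda)^{8N^2/\Lambda}$ possible sign vectors.

By Hoeffding's inequality, a random $\sigma\in\{-1,1\}^{N^2}$ agrees with a given sign vector in at least $3N^2/4$ places with probability at most $e^{-N^2/8}$. Choose $\Lambda$ with $8\Lambda^{-1}\log(3e\Lambda)<1/8$. Then some $\sigma$ differs from every possible sign vector in at least $N^2/4$ places.

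Put
$$f=\varepsilon\sum_n\sigma_n\phi_n,\qquad\varepsilon=N^{-2}(1+\sqrt2\pi N)^{-s}.$$
Then $f\in B^s$, and Bessel's inequality gives $\|f-h\|\ge\varepsilon N/2\ge cq^{-s-1}$. ■

The function $Nf$ from this proof has bounded norm in the Sobolev space $H^s(Q)$. On the Sobolev ball, NFNs therefore have worst-case error at least $cq^{-s}$. Polynomials of degree less than $q$ attain this order, and so does each pure type with activation $\Psi_*$. Thus mixing gives no gain in order on that class.

## 6 Approximating a Circular Wave with Neuro Fuzzy Networks

The separation is already visible on the explicit function (3.1), which solves the Helmholtz equation with wave number $\rho$.

**Corollary 15** *There are absolute constants $c,C,\vartheta>0$ such that the following holds for $b_\rho(x)=J_0(\rho|x|)$ and all sufficiently large $\rho$.*

- *α) Every NN and every FN with at most $c\rho$ nodes and any continuous activation has error at least $c\|b_\rho\|$.*
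- *β) Some NFN with activation $\Psi_*$ and at most $\rho^{1-\vartheta}$ nodes has error at most $C\rho^{-1/4}\|b_\rho\|$.*

**Proof.** α) This follows from Lemmas 5 and 6.

β) Apply (2.1) to the uniform probability measure on the circle $|\xi|=\rho$. The rapid decrease of $\hat\chi$ gives $\sum|c_n|\le C$ and $\sum_{|n|>2\rho}|c_n|\le C/\rho$.

Put $N=\lceil2\rho\rceil$ and keep the $\lfloor N^{3/2}\rfloor$ largest coefficients with $|n|\le2\rho$. By (2.3), the error is at most $C\rho^{-3/4}\le C\rho^{-1/4}\|b_\rho\|$. Now apply Proposition 12 with $\eta=1/2$ and $K=1$, followed by Lemma 2. We may take $\vartheta=\theta(1/2)/4$. ■

## 7 Summary and Conclusion

For two inputs, unrestricted weights and an optimally chosen activation, combining neural and fuzzy nodes improves the $L^2$ approximation rate on every Barron class $B^s$ by a power of the number of nodes. Fitting both pure models and retaining the better one cannot achieve this. The gain in the exponent is at most $1/2$, and it tends to $1/2$ as the smoothness increases.

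The exact exponent for fixed $s$ remains open, and our value of $\gamma(s)$ is very small for moderate $s$. The lower bounds hold for every continuous activation, whereas the upper bounds use $\Psi_*$. We do not know whether a comparable gain occurs for the logistic function, or whether an incremental procedure such as Wegmann's can find the cancellations on which the construction depends.
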